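# Tight Bounds on Estimating the Size of Minimum Models of Factored Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Leong expressed the coarsest structural partition of a Boolean Factored Markov Decision Process (FMDP) as a product of input partitions, and used this expression to bound its number of blocks from below. We determine how accurate such an estimate can be made for models of *width* $k$, in which every input partition either mentions at most $k$ fluents or consists of conjunctions of at most $k$ literals. The logarithm of the number of blocks can be approximated in deterministic polynomial time within a factor $O(2^k/k)$. For every fixed $k\ge 4$, achieving a factor below $2^{k-2}/(k-1)$ is NP-hard, even for models with one action whose structural partition is the true coarsest partition. We also show that the original estimate can miss the logarithm by an unbounded factor at width 2. Applied after the best possible conditioning on fluents, it is within a factor $2k-1$, and this factor cannot be reduced below $k$.

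## 1 Introduction

A Factored Markov Decision Process (FMDP) describes exponentially many states through a set of fluents (Boutilier, Dearden and Goldszmidt 1995). Model minimization replaces these states by the blocks of a stable partition (Dean and Givan 1997; Givan, Dean and Greig 2003). The replacement pays off only when there are few blocks, so one would like to estimate their number before constructing them. Guo and Leong (2010) showed that the coarsest structural partition is a product of partitions found in the input. They derived a lower bound on its size from factors that mention disjoint fluents, but did not examine how far that bound can be from the truth.

Several other lines of work bear on this question. Goldsmith and Sloan (2000) studied the complexity of testing stability and of finding small partitions. The closest approximation result we know is due to Dvir, Gutfreund, Rothblum and Vadhan (2011). It concerns the *max-entropy* of a map, which is the logarithm of its number of distinct outputs. For polynomial maps of fixed degree $k$ over $\mathbb F_2$, they distinguish in polynomial time between max-entropy below $h$ and max-entropy at least $(1+o(1))h^k$. Their class includes every map whose output bits each read $k$ input bits, but the resulting approximation factor grows with $h$. For Boolean constraint satisfaction of arity $k$ (Max-$k$-CSP), the optimal factor has order $2^k/k$ (Charikar, Makarychev and Makarychev 2009; Chan 2016), and the algorithmic constant has recently been sharpened (Bakshi 2026; Makarychev 2026). These algorithms count satisfied constraints, which need not correspond to independent distinctions between states.

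In this paper we settle, up to an absolute constant and assuming P $\ne$ NP, how well the logarithm of the size of the structural partition can be approximated at width $k$. The answer is $\Theta(2^k/k)$. The same answer holds for the max-entropy of maps whose output bits each read $k$ input bits. The lower bound is a short reduction from Chan's theorem. Most of the work goes into the matching algorithm, which bounds the logarithm on both sides by the maximum of one quadratic form. We also show that the estimate of Guo and Leong becomes accurate within a factor $2k-1$ once suitable fluents are fixed. The exponential loss is therefore a computational one.

## 2 Preliminaries

We use the notation of Guo and Leong (2010). Every truth assignment to the fluents is a state, and every partition covers all states. We write $\log$ for the logarithm to base 2.

**Definition** A *partition* $p$ is given by one disjunctive normal form (DNF) formula for each of its $|p|$ nonempty *blocks*. These formulas mention only fluents on which they depend. The *product* $p*q$ is the coarsest common refinement of $p$ and $q$.

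**Definition** An FMDP $M$ has a reward partition $P_R^M$, with a reward for each block. For every action $a$ and fluent $x$ it also has a partition $P^M_{a,x}$. Each block of $P^M_{a,x}$ carries the probability that $x$ is true after $a$ is performed in that block. Given the state and the action, the next values of the fluents are independent.

**Definition** A partition is *stable* if states in the same block have the same reward and, under every action, the same probability of entering each block. The coarsest stable partition is $P_C^M$.

**Definition** The *relevant* fluents form the smallest set that contains the fluents mentioned in $P_R^M$ and, together with any $x$, contains those mentioned in each $P^M_{a,x}$. Let $S$ consist of $P_R^M$ and all $P^M_{a,x}$ with $x$ relevant.

**Definition** A partition has *width* $k$ if it mentions at most $k$ fluents, or if each of its blocks is a conjunction of at most $k$ literals. An FMDP has width $k$ if every member of $S$ does.

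For example, a probability table with $k$ parents has width $k$. So does a decision tree of depth $k$ with one block per leaf, although it may mention $2^k-1$ fluents. Throughout, $k\ge2$ and $d=k-1$.

## 3 The Size Estimation Problem and Existing Bounds

The *coarsest structural partition* $P_S^M$ is the result of splitting blocks without using numerical coincidences among the parameters. Theorem 1 and Lemma 3 of Guo and Leong (2010) state that

$$P_S^M=\prod_{p\in S}p$$

and that $P_S^M$ refines $P_C^M$. The reader may take this product as the definition of $P^M_S$.

**Definition** Let $h=\log|P_S^M|$. An *$\alpha$-estimate* of $h$ is a number $L$ such that $L\le h\le\alpha L$.

Thus $h$ measures the number of bits needed to name a state of the reduced model.

Theorem 2 of Guo and Leong selects members of $S$ on disjoint fluents and multiplies their sizes. It then coarsens the remaining members so that they avoid these fluents, and the step is repeated on the coarsenings. The quantity $\beta$ below is at least the logarithm of any bound obtained by carrying this recursion to its end.

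**Definition** The *packing bound* $\beta$ is the maximum of $\sum_j\log|q_j|$ over all collections of partitions $q_j$ that mention pairwise disjoint sets of fluents and are each coarser than some member of $S$.

**Definition** The *conditional packing bound* $\beta^*$ is the largest packing bound obtainable after fixing the values of some fluents and restricting all members of $S$ accordingly.

Restriction cannot increase the number of blocks, and sizes multiply for partitions on disjoint fluents. Hence $\beta\le\beta^*\le h$.

We will use two published results.

**Fact 1** (Chan 2016) *Fix $d\ge3$ and $\varepsilon>0$. Given Boolean constraints of arity at most $d$, with nonnegative rational weights summing to 1, let $v$ be the largest weight that one assignment satisfies. It is NP-hard to distinguish $v\ge1-\varepsilon$ from $v\le 2d/2^d+\varepsilon$.*

**Fact 2** (Nesterov 1998) *Let $A$ be a positive semidefinite $N\times N$ matrix and let $Q=\max_{z\in\{\pm1\}^N}z^{\top}Az$. The maximum of $\sum_{i,j}A_{ij}\langle v_i,v_j\rangle$ over unit vectors $v_i$ lies between $Q$ and $\pi Q/2$.*

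For an integer matrix $A$, semidefinite programming therefore yields a number in $[Q/2,Q]$ in deterministic polynomial time.

## 4 Limits of Size Estimation

We begin with the accuracy of the packing method when computation is unrestricted.

**Theorem 1**

1. *For every $m\ge1$ there is an FMDP of width 2 with $|P_S^M|=|P_C^M|=2^{m+1}+2$ and $\beta=\log 6$.*
2. *Every FMDP of width $k$ satisfies $\beta^*\le h\le(2k-1)\beta^*$.*
3. *For every $k\ge2$ there is an FMDP of width $k$ with $\beta^*=1$ and $h=k$.*

The proof uses three lemmas, which will also be needed later.

**Definition** A fluent is *sensitive* at a state if flipping it moves the state to another block of $P_S^M$. Let $\lambda$ be the largest number of fluents sensitive at one state.

It is convenient to add $d$ *padding fluents* that no member of $S$ mentions. This changes none of $h$, $\beta^*$ and $\lambda$.

**Definition** A *switch* $e$ consists of a fluent $x_e$, its *head*, and a set $B_e$ of exactly $d$ literals on distinct fluents other than $x_e$, its *body*. We require that some block of some member of $S$ be equivalent to $x_e$, or to $\neg x_e$, on the states satisfying $B_e$.

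Intuitively, the body is a context in which the model must record the value of the head. In particular, the head is sensitive wherever the body holds.

**Definition** A set of switches is *compatible* if the heads are distinct, no head occurs in any of the bodies, and the union of the bodies is consistent.

Every compatible set $J$ satisfies

$$|J|\le\beta^*. \tag{1}$$

Indeed, after all the bodies are made true, each partition $\{x_e,\neg x_e\}$ with $e\in J$ is coarser than a restricted member of $S$.

**Lemma 1** *For an FMDP of width $k$, one can compute in polynomial time a list $E_0$ of switches with the following property. If $x$ is sensitive at a state $s$ whose padding fluents are true, then $s$ satisfies the body of a switch in $E_0$ with head $x$.*

**Proof** A fluent is sensitive exactly when flipping it changes the block of some $p\in S$. We treat each $p$ separately.

Suppose the blocks of $p$ are conjunctions of at most $k$ literals. For each block and each literal in it, take the fluent of that literal as head and the other literals as body. If flipping $x$ takes $s$ out of its block, that block mentions $x$, so $s$ satisfies a listed body with head $x$.

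Otherwise $p$ mentions at most $k$ fluents. Consider all $x$ and all DNF terms $t,t'$ from different blocks such that $x\in t$, $\neg x\in t'$, and $B=(t\cup t')\setminus\{x,\neg x\}$ is consistent. List the head $x$ with body $B$. Under $B$, the block containing $t$ is equivalent to $x$. If flipping $x$ changes the block of $s$, choose a term satisfied by each of the two states. Each term must mention $x$, since the other state does not satisfy it. This pair gives a listed body that $s$ satisfies.

All listed bodies have at most $d$ literals. Extend each to exactly $d$ with positive literals on padding fluents. ∎

**Lemma 2** *For an FMDP of width $k$, we have $h\le\lambda\le(2k-1)\beta^*$.*

**Proof** The first inequality uses an argument of Simon (1983). A nonempty subset of the Boolean cube in which every point has at least $t$ neighbors in the subset has at least $2^t$ points. For $t\ge1$, split the subset along the coordinate of one of its edges and apply induction to both halves. With $N$ fluents, every block of $P_S^M$ thus contains at least $2^{N-\lambda}$ states, so $h\le\lambda$.

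For the second inequality, take a state with $\lambda$ sensitive fluents and true padding fluents. Lemma 1 gives $\lambda$ switches with distinct heads whose bodies hold at this state. Join two of them when the head of one occurs in the body of the other. The graph has at most $d\lambda$ edges, so by Turán's theorem it has an independent set of size at least $\lambda/(2d+1)$. This set is compatible, and (1) applies. ∎

The next construction turns a list of conjunctions into an FMDP.

**Definition** Let $C_1,\dots,C_m$ be consistent conjunctions of at most $d$ literals on fluents $u_1,\dots,u_N$. Their *chain model* has further fluents $y_0,\dots,y_m$ and one action $a$. The reward is 1 when $y_0$ is true and 0 otherwise. For $C_j=\ell_1\wedge\dots\wedge\ell_r$, the partition $P^M_{a,y_{j-1}}$ is the decision list

$$p_j=\{\neg\ell_1,\ \ \ell_1\wedge\neg\ell_2,\ \dots,\ \ \ell_1\wedge\dots\wedge\ell_{r-1}\wedge\neg\ell_r,\ \ C_j\wedge\neg y_j,\ \ C_j\wedge y_j\}.$$

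Its $i$th block carries probability $i/(k+2)$. Each of $y_m,u_1,\dots,u_N$ has the trivial partition and becomes true with probability $1/2$.

Every $y_j$ is relevant. Each $p_j$ has at most $k+1$ blocks and meets both conditions in the definition of width $k$.

**Lemma 3** *Let $\mathrm{OPT}$ be the largest number of the $C_j$ satisfied by one assignment. In the chain model, $P_C^M=P_S^M$ and*

$$\mathrm{OPT}\le h\le \mathrm{OPT}+N+1.$$

**Proof** Once the $u_i$ are fixed, the block of a state records exactly $y_0$ and those $y_j$ for which $C_j$ holds. An optimal assignment gives at least $2^{\mathrm{OPT}}$ blocks. Each of the $2^N$ assignments gives at most $2^{\mathrm{OPT}+1}$. This proves the bounds on $h$.

Let $C_0$ be the empty conjunction and put $b_j=C_j\wedge y_j$. The rewards force $b_0$ to be a union of blocks of $P_C^M$. Suppose that $b_{j-1}$ is such a union. By stability, the probability of entering $b_{j-1}$ is constant on each block of $P_C^M$. From the $i$th block of $p_j$, this probability equals $2^{-|C_{j-1}|}\,i/(k+2)$. These values are distinct, so $P_C^M$ refines $p_j$, and in particular $b_j$ is a union of its blocks. By induction, $P_C^M$ refines every member of $S$. It therefore equals $P_S^M$. ∎

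**Proof of Theorem 1** For part 1, take the chain model with $N=1$ and $C_j=u_1$ for all $j$. It has $2(2^m+1)$ blocks. A coarsening of $p_j$ is constant where $u_1$ is false, so it is either trivial or mentions $u_1$. A packing can therefore use only one nontrivial coarsening of the $p_j$, with at most three blocks, besides the reward partition. Hence $\beta=\log6$.

Part 2 follows from Lemma 2.

For part 3, let $q_j$ partition the states by the parity of $x_1,\dots,x_j$, for $1\le j\le k$. Use one action, with $P_R^M=q_1$, $P^M_{a,x_j}=q_{j+1}$ for $j<k$, and $P^M_{a,x_k}$ trivial. The parities determine the state, so $h=k$. After any restriction, every nontrivial $q_j$ has two blocks and mentions the first unassigned fluent. Hence $\beta^*=1$. ∎

The factor $2k-1$ relies on an optimal choice of conditioning. For large $k$, no polynomial-time method of any kind comes close to it unless P = NP.

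**Theorem 2** *Fix $k\ge4$ and $1\le\alpha<2^{k-2}/(k-1)$. Computing an $\alpha$-estimate of $h$ is NP-hard for FMDPs of width $k$. This holds even for chain models, which have one action, a reward depending on one fluent, and $P_C^M=P_S^M$.*

**Proof** Take an instance of Fact 1 with $N$ variables and $m_0$ constraints of weights $w_i$. Put $T=\lceil(N+m_0+1)/\varepsilon\rceil$. As in Trevisan (1998), replace constraint $i$ by the mutually exclusive conjunctions that describe its satisfying assignments. List each of them $\lceil Tw_i\rceil$ times. The list has polynomial length, and $Tv\le\mathrm{OPT}\le Tv+m_0$. By Lemma 3, its chain model satisfies

$$Tv\le h\le T(v+\varepsilon).$$

An $\alpha$-estimate is at least $T(1-\varepsilon)/\alpha$ in the first case of Fact 1. It is at most $T(2d/2^d+2\varepsilon)$ in the second. Since $\alpha<2^d/(2d)$, a sufficiently small $\varepsilon$ separates these ranges. ∎

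The general idea of passing from a hard optimization problem to the logarithm of a count appears in Zuckerman (1996).

## 5 A Matching Estimation Algorithm

A simple estimate is already available. If $S$ mentions $N$ fluents, each of them heads a switch, so a uniformly random state has at least $N/2^d$ sensitive fluents on average. Lemma 2 then gives $N/((2k-1)2^d)\le h\le N$. This leaves a gap of order $k^2$ to Theorem 2.

Running a Max-CSP algorithm on the bodies does not close the gap, for two reasons. Many satisfied bodies may share a head, in which case they certify only one bit. Also, making satisfied switches compatible costs a factor of order $k$ in Lemma 2. We address both difficulties by keeping only well-separated bodies for each head.

**Definition** The *distance* between switches is $\mathrm{dist}(e,e')=|B_e\setminus B_{e'}|$.

All bodies have size $d$, so this is half the size of their symmetric difference. It is therefore symmetric and obeys the triangle inequality.

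**Definition** For a state $z$ and a literal $\ell$, let $z(\ell)$ be $1$ if $z$ satisfies $\ell$ and $-1$ otherwise. Put $z(B)=\sum_{\ell\in B}z(\ell)$. For a set $E$ of switches, define

$$Q(E)=\max_z\sum_{e\in E}z(B_e)^2.$$

This is the maximum over sign vectors of a positive semidefinite quadratic form with an integer matrix. In the algorithm, $c$ is the constant of Theorem 3.

**Algorithm 1** Estimate $h$

```
compute S, and the list E0 of Lemma 1
E ← ∅
for all e in E0 do
    if E has fewer than d switches with the same head as e,
       and all of them are at distance more than d/4 from e then
        E ← E ∪ {e}
    end if
end for
q ← a number between Q(E)/2 and Q(E), using Fact 2
return c·q / (d·2^d)
```

**Theorem 3** *There is an absolute rational constant $c>0$ such that, for every FMDP of width $k\ge2$, the set $E$ built by Algorithm 1 satisfies*

$$\frac{c\,Q(E)}{d\,2^d}\ \le\ \beta^*\ \le\ h\ \le\ \frac{5\,Q(E)}{d^2}.$$

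*Consequently, Algorithm 1 returns an $O(2^k/k)$-estimate of $h$. It is deterministic and takes time polynomial in $k$ and the size of the FMDP.*

Write $Q=Q(E)$. The upper bound is Lemma 4. The lower bound is Lemma 7, which rests on Lemmas 5 and 6.

**Lemma 4** $h\le5Q/d^2$.

**Proof** Averaging over all states gives $Q\ge d|E|$. Call a fluent *full* if it heads $d$ switches of $E$. There are at most $|E|/d\le Q/d^2$ full fluents.

Let $z$ have $\lambda$ sensitive fluents and true padding fluents. Consider a sensitive fluent $x$ that is not full. By Lemma 1, $z$ satisfies the body of some $e\in E_0$ with head $x$. By construction, $E$ contains a switch $e'$ with head $x$ and $\mathrm{dist}(e,e')\le d/4$, possibly $e$ itself. Then $z(B_{e'})\ge d/2$. Each such fluent thus contributes at least $d^2/4$ to the quadratic form at $z$, so there are at most $4Q/d^2$ of them. Lemma 2 gives $h\le\lambda\le5Q/d^2$. ∎

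Fixing frequently used inputs to create independence is a familiar technique for local maps (see, e.g., Viola 2012). We need a version whose loss depends only on the number of elements left free in each set, and not on the original sizes of the sets.

**Lemma 5** *Let $(A_e)_{e\in I}$ be a nonempty finite family of finite sets, with distinct elements $a_e\in A_e$. There are an integer $r\ge1$, a set $H$, and a subset $G\subseteq I$ with $|G|\ge|I|/(16r^6)$ such that the sets $A_e\setminus H$ for $e\in G$ are pairwise disjoint, have exactly $r$ elements, and contain their respective $a_e$.*

**Proof** Start with $H=\emptyset$ and $U=I$. Let $r$ decrease from $\max_e|A_e|$ to 1. At stage $r$:

1. Add to $H$ all elements outside it that lie in more than $4r^3$ of the sets $A_e$ with $e\in U$. Call the resulting set $H_r$.
2. Move every $e\in U$ with $|A_e\setminus H_r|=r$ out of $U$ and into a set $G_r$.

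At the start of stage $r$, each $e\in U$ has $|A_e\setminus H|\le r$. The stage therefore adds at most $r|I|/(4r^3)$ elements to $H$. Since $\sum_{r\ge1}1/(4r^2)<1/2$, we have $|H_1|<|I|/2$.

Call $e$ *good* if $a_e\notin H_1$. The $a_e$ are distinct, so more than half of the indices are good. An index left in $U$ at the end has $A_e\subseteq H_1$, so every good index lies in some $G_r$. By the same series, some $G_r$ contains at least $|I|/(4r^2)$ good indices.

Within this $G_r$, each set $A_e\setminus H_r$ meets at most $4r^4$ such sets, itself included. Greedy selection among the good indices gives at least $|I|/(16r^6)$ pairwise disjoint ones. Take $H=H_r$. ∎

The next lemma is the main step. It shows that, for the separated family $E$, compatibility costs only a constant factor.

**Lemma 6** *There is an absolute constant $c_1>0$ with the following property. Let $F\subseteq E$. Let $\mu$ be a product distribution on states under which every literal has probability at most $2/3$ and every body in $F$ has probability at least $\theta$. Then $\beta^*\ge c_1\theta|F|$.*

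**Proof** Assume that $F$ is nonempty. Some state satisfies at least $\theta|F|$ of its bodies, and each fluent heads at most $d$ switches. Thus $\lambda\ge\theta|F|/d$, and Lemma 2 gives $\beta^*\ge\theta|F|/(d(2k-1))$. This handles all $k$ below any absolute constant. Put $R=\lceil k^{1/4}\rceil$ and $\Delta=4k^2$. We may now assume $k$ so large that

$$16R^2\ln\Delta\le d/4\qquad\text{and}\qquad(3/2)^R\ge4k\Delta. \tag{2}$$

We will use the fact that deleting $j$ literals from a body multiplies its probability by at least $(3/2)^j$.

*Step 1: light fluents.* Call a fluent *light* if it occurs, as head or in the body, in at most $\Delta$ switches of $F$. Otherwise call it *heavy*. There are at most $k|F|/\Delta$ heavy fluents, and they head at most $dk|F|/\Delta\le|F|/4$ switches. Discard these switches. For each remaining $e$, let $L_e$ be its set of light fluents, which includes $x_e$.

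Suppose that at least $|F|/4$ remaining switches have $|L_e|>R$. Each $L_e$ meets at most $k\Delta$ such sets, itself included. We can therefore select at least $|F|/(4k\Delta)$ of these switches with pairwise disjoint $L_e$. Draw a state from $\mu$, and keep the selected switches whose literals on heavy fluents all hold. Each is kept with probability at least $(3/2)^R\theta$. The kept switches are compatible, because each light fluent occurs in at most one of them. By (1) and (2), $\beta^*\ge\theta|F|$, and we are done.

Otherwise there is a set $F_1$ of at least $|F|/2$ remaining switches, all with $|L_e|\le R$.

*Step 2: clusters.* We group the switches around each light fluent by ball growing (Awerbuch 1985). Separately for each light fluent $x$, start with $U=\{e\in F_1:x\in L_e\}$. While $U$ is nonempty, choose $e_0\in U$ and put

$$U_j=\{e\in U:\mathrm{dist}(e,e_0)\le2Rj\}.$$

Take the least $j\ge0$ such that $|U_{j+1}|\le(1+\frac1{2R})|U_j|$. Declare $U_j$ a *cluster at $x$*, mark the members of $U_{j+1}\setminus U_j$, and remove $U_{j+1}$ from $U$.

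Since $(1+\frac1{2R})^j\le|U_j|\le\Delta$, we have $j\le4R\ln\Delta$. The triangle inequality and (2) give two properties:

- (a) Switches in the same cluster at $x$ are at distance at most $4Rj\le d/4$.
- (b) Switches in different clusters at $x$ are at distance more than $2R$.

Over all light fluents, the number of marks is at most $\frac1{2R}\sum_{e\in F_1}|L_e|\le|F_1|/2$. Hence the set $F_2$ of switches in $F_1$ that were never marked has size at least $|F|/4$. Each $e\in F_2$ belongs to exactly one cluster at each $x\in L_e$.

*Step 3: reserved fluents.* For $e\in F_2$, define

$$A_e=\{(x,\Gamma): x\in L_e,\ \Gamma\text{ is the cluster at $x$ containing }e\}.$$

Let $a_e$ be the pair with $x=x_e$. Distinct switches of $E$ with the same head are more than $d/4$ apart, so by (a) the $a_e$ are distinct. Lemma 5 supplies $r\le R$, a set $H$, and $G\subseteq F_2$ with $|G|\ge|F|/(64r^6)$.

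For $e\in G$, let $V_e$ consist of the $r$ fluents appearing in $A_e\setminus H$. It contains $x_e$. Let $K_e$ consist of the literals of $B_e$ on fluents outside $V_e$. It omits exactly $r-1$ literals of $B_e$, so

$$\mu(K_e)\ge(3/2)^{r-1}\theta. \tag{3}$$

*Step 4: clashes.* Say that distinct $e,e'\in G$ *clash* if a fluent of $V_e$ occurs in $e'$, or a fluent of $V_{e'}$ occurs in $e$. Such a fluent $x$ is light, so it lies in $L_e\cap L_{e'}$. A switch therefore clashes with at most $R\Delta$ others.

The two switches lie in different clusters at $x$. Otherwise their common pair $(x,\Gamma)$ would be outside $H$, and the sets $A_e\setminus H$ and $A_{e'}\setminus H$ would intersect. By (b),

$$|K_{e'}\setminus K_e|\ge\mathrm{dist}(e,e')-(r-1)>R.$$

Either $K_e\cup K_{e'}$ is inconsistent, or these additional literals lie on fluents that $K_e$ does not mention. In both cases $\mu(K_{e'}\mid K_e)\le(2/3)^R$.

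Draw a state from $\mu$. Keep $e\in G$ if $K_e$ holds and $K_{e'}$ fails for every $e'$ that clashes with $e$. By (2), $R\Delta(2/3)^R\le1/2$, so $e$ is kept with probability at least $\mu(K_e)/2$.

No two kept switches clash. Their sets $K_e$ hold in a common state, and each fluent of $V_e$, including the head, occurs in no other kept switch. The kept switches are thus compatible. By (1) and (3),

$$\beta^*\ge\frac{(3/2)^{r-1}}{128\,r^6}\;\theta|F|.$$

The coefficient has a positive minimum over the integers $r\ge1$, which proves the lemma. ∎

It remains to choose $F$ and $\mu$. We bias the fluents by about $1/\sqrt d$ according to a maximizer of the quadratic form. This idea, like the use of such a form, comes from the Max-$k$-CSP algorithm of Charikar, Makarychev and Makarychev (2009).

**Lemma 7** $\beta^*\ge c_1Q/(200\,d\,2^d)$.

**Proof** Let $z$ attain $Q$. For integers $t\ge0$ and signs $\sigma\in\{\pm1\}$, define

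$$E_{t,\sigma}=\{e\in E:\ t\le\sigma z(B_e)/\sqrt d<t+1\}.$$

These sets cover $E$. Let $W$ be the largest value of $\exp(t/3)\,|E_{t,\sigma}|$. Then

$$Q\le2dW\sum_{t\ge0}(t+1)^2\exp(-t/3)\le160\,dW.$$

Fix $t,\sigma$ attaining $W$, and put $F=E_{t,\sigma}$ and $\delta=1/(3\sqrt d)$. Let $\mu$ be the product distribution that gives each literal $\ell$ probability $(1+\delta\sigma z(\ell))/2\le2/3$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/3$, every $e\in F$ satisfies

$$\mu(B_e)\ge2^{-d}\exp\big(\delta\sigma z(B_e)-\delta^2d\big)\ge2^{-d}\exp(t/3-1/9).$$

Lemma 6 gives $\beta^*\ge c_1\exp(-1/9)\,2^{-d}W\ge c_1Q/(200\,d\,2^d)$. ∎

**Proof of Theorem 3** Take any positive rational $c\le c_1/200$. Lemmas 4 and 7 give the stated inequalities. The returned value $L=cq/(d2^d)$ satisfies

$$L\le h\le\frac{10q}{d^2}=\frac{10}{c}\cdot\frac{2^d}{d}\,L.$$

The algorithm finds the relevant fluents by graph search, inspects pairs of DNF terms, compares pairs of switches, and approximately solves one semidefinite program of polynomial size. Each step takes deterministic polynomial time. The clusters and random states occur only in the analysis. ∎

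The proof of Theorem 3 uses only the family $S$, so it applies to any product of partitions of width $k$. This gives the optimal order in two further settings.

**Corollary 1** *Assume P $\ne$ NP.*

1. *Fix $n\ge5$. For FMDPs in which every input partition consists of at most $n$ conjunctions, the best polynomial-time approximation factor for $h$ is $\Theta(2^n/n)$. The same holds for decision trees with at most $n$ leaves and one block per leaf.*
2. *Fix $k\ge4$. For Boolean maps in which each output bit reads at most $k$ input bits, the best polynomial-time approximation factor for the logarithm of the image size is $\Theta(2^k/k)$.*

**Proof** For part 1, take a state in a block with $r$ literals and flip each of these literals in turn. The $r$ resulting states lie in distinct other blocks, because a conjunction satisfied by two of them is also satisfied by the original state. Hence $r\le n-1$, and Theorem 3 applies with $k=n-1$. For this $k$, the partitions in Theorem 2 are decision lists with at most $n$ leaves.

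For part 2, apply Theorem 3 to the partitions defined by the output bits. For hardness, use the map whose output bits are the $C_j\wedge y_j$. The logarithm of its image size lies between $\mathrm{OPT}$ and $\mathrm{OPT}+N$, so the proof of Theorem 2 applies. ∎

## 6 Discussion and Conclusion

We have determined how far the size estimate of Guo and Leong can be improved for Boolean FMDPs of width $k$. Packing alone can miss $\log|P_S^M|$ by an unbounded factor. Packing after optimal conditioning has a worst-case factor between $k$ and $2k-1$. Among all polynomial-time methods, the best factor is $\Theta(2^k/k)$ unless P = NP. Thus the size of the structural partition remains hard to approximate even though the partition itself has a closed form.

The results have two limitations. First, our proof gives a very small constant $c$, so Theorem 3 identifies the order of growth and does not provide a practical guarantee at small widths. The leading constant remains open. Second, Theorem 2 and the upper bound $5Q/d^2$ also apply to $\log|P_C^M|$, but our lower estimate applies only to $\log|P_S^M|$. Numerical coincidences can merge blocks that the structure separates, and Algorithm 1 does not examine the probabilities.
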